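# Understanding Deep Linear Contrastive Learning via One-Neuron Rescaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Tian's theorem that contrastive learning with a normalized deep linear network performs Principal Component Analysis (PCA): its nondegenerate local maxima are global, and their layers are aligned and of rank one. The proof rescales the incoming and outgoing weights of one hidden direction by two independent factors. Local optimality then becomes a scalar inequality, whose three coefficients show that this direction carries the entire norm of both adjacent layers. For networks with a hidden layer, the argument also removes the original eigengap hypothesis. It needs only that the product of the upper layers is nonzero, and this condition is necessary.

## 1 Introduction

Contrastive learning (CL) is a nonconvex problem even when the network is linear, so it is not obvious which features its local optima encode. Tian (2022, Theorem 3) answered this question for fixed weights on sample pairs and layers of unit Frobenius norm. Under an eigengap condition on the upper layers, every local maximum of the contrastive energy is global and extracts a single leading principal component.

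Tian's proof writes the Lagrange condition for the first layer as an eigenvalue problem for a Kronecker product, and uses the eigengap to factor the eigenvector. It then treats the upper layers with two auxiliary results. One classifies the local maxima of a second deep optimization problem, by backward induction with re-optimization of the higher layers. The other characterizes equality in a norm bound for matrix products. We know of no simpler proof in the literature.

In this paper we replace these steps by one computation, which is the same at every hidden layer. Let $p$ and $q$ be the squared norms of the incoming and outgoing weights of a suitable hidden direction. Local optimality gives
$$p=q=pq>0.$$
Hence $p=q=1$, and no norm is left for any other direction. This yields rank one and alignment together. The usual Rayleigh quotient perturbation then identifies the learned feature. Beyond matrix arithmetic, we use only the spectral theorem for symmetric matrices and the inequality $\|BC\|_F\le\|B\|_F\|C\|_F$.

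## 2 Related Work

**Contrastive learning and PCA.** The model and the theorem are due to Tian (2022), which is the closest work. That paper extends the two-layer analysis of dimensional collapse by Jing et al. (2022). Ji et al. (2021) relate linear CL to PCA under a statistical data model. Like Tian, we begin by viewing the first layer as a Rayleigh quotient, although we take only one inequality from it.

**Deep linear networks.** For supervised losses, Baldi and Hornik (1989), Kawaguchi (2016) and Laurent and von Brecht (2018) give conditions under which local minima are global. Aligned rank-one layers also arise in the implicit bias of gradient descent (Ji and Telgarsky, 2019) and in minimum-norm networks (Ergen and Pilanci, 2021).

**Rescaling arguments.** Multiplying a neuron's incoming weights by a factor and dividing its outgoing weights by the same factor is a standard device, and it underlies the balancedness of adjacent layers (Neyshabur et al., 2015; Du et al., 2018). Here it would give $p=q$. We let the two factors vary independently, in a basis where the energy splits over neurons, and the mixed term supplies $p=pq$. A related concentration of positive local maxima on one coordinate is proved by Abedsoltan et al. (2026) for a different objective.

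## 3 The Contrastive Energy

We recall the setting of Tian (2022).

**Notation.** A batch contains two views $x[i],x[i']$ of each sample $i$, with network outputs $z[i],z[i']$. Put $d_{ij}^2=\frac12\|z[i]-z[j]\|^2$ and $d_i^2=\frac12\|z[i]-z[i']\|^2$. For increasing differentiable functions $\phi,\psi$, the loss is $\mathcal L=\sum_i\phi(\xi_i)$, where $\xi_i=\sum_{j\ne i}\psi(d_i^2-d_{ij}^2)$. By the chain rule, $-\nabla\mathcal L$ is the gradient of the *energy*
$$\mathcal E=\sum_{i\neq j}\alpha_{ij}\,(d_{ij}^2-d_i^2),$$
where the coefficients $\alpha_{ij}=\phi'(\xi_i)\psi'(d_i^2-d_{ij}^2)$ are held constant during differentiation. As in Tian's theorem, $\alpha$ is fixed from now on.

For a linear network $z=Wx$ we have $2\mathcal E=\operatorname{tr}(WXW^\top)$, where
$$X=\sum_{i\ne j}\alpha_{ij}\Big[(x[i]-x[j])(x[i]-x[j])^\top-(x[i]-x[i'])(x[i]-x[i'])^\top\Big]$$
is the *contrastive covariance*. We use only that $X$ is symmetric. It may be indefinite and may have repeated eigenvalues. We write $\lambda=\lambda_{\max}(X)$.

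## 4 Deep Linear CL is PCA, Without an Eigengap

### 4.1 The normalized model

Let $\theta=(W_1,\dots,W_L)$ with $W_l\in\mathbb R^{n_l\times n_{l-1}}$. Write $W=W_L\cdots W_1$ and $W_{>l}=W_L\cdots W_{l+1}$, with $W_{>L}=I$. The problem is
$$\max_{\theta\in\Theta}\ \mathcal E(\theta)=\tfrac12\operatorname{tr}(WXW^\top),\qquad \Theta=\{\theta:\ \|W_l\|_F=1\text{ for all }l\}.\tag{1}$$
Local maxima need not be strict.

### 4.2 Local maxima are global and rank one

**Theorem 1 (Deep linear CL is PCA).** *Suppose $\lambda>0$, and suppose $L\ge2$ or $n_1=1$. Let $\theta$ be a local maximum of (1) with $W_{>1}\ne0$. Then:*

- *$W_l=v_lv_{l-1}^\top$ for $1\le l\le L$, where $v_0,\dots,v_L$ are unit vectors and $Xv_0=\lambda v_0$;*
- *$\theta$ is a global maximum, and $2\mathcal E(\theta)=\lambda$.*

The proofs are in Appendix A. The intuition is that, in the right basis, a neuron's contribution to the energy scales with the product of its incoming and outgoing squared norms. Each layer has a fixed budget of squared norm, and a product rewards spending both budgets on the same neuron.

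**Relation to the original statement.** Tian assumes $\lambda>0$ and that the largest eigenvalue of the $n_1\times n_1$ matrix $W_{>1}^\top W_{>1}$ is "distinct", that is, simple. The original proof also takes this eigenvalue to be positive, which is automatic when $n_1\ge2$. Positivity says exactly that $W_{>1}\ne0$. If $L=1$, the matrix is the identity, so simplicity forces $n_1=1$. Thus Theorem 1 contains the original theorem for all depths and widths.

### 4.3 The remaining local maxima

**Corollary 1.** *Suppose $\lambda>0$ and $L\ge2$. A local maximum of (1) is global if and only if $W_{>1}\ne0$. If $L=2$, or if $X$ is positive semidefinite, every local maximum satisfies the conclusions of Theorem 1.*

**Remark.** In general the case $W_{>1}=0$ must be excluded. Let $e_1,e_2$ be the standard basis of $\mathbb R^2$, and take
$$X=\operatorname{diag}(1,-1),\qquad W_1=e_2^\top,\quad W_2=e_1,\quad W_3=e_2^\top .$$
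This point has energy $0$. At all nearby points, $2\mathcal E=(W_3W_2)^2\,(W_1XW_1^\top)\le0$. It is therefore a local maximum that is not global. Here $W_{>1}^\top W_{>1}$ is the $1\times1$ zero matrix, so the original hypothesis has to be read as including positivity. The example is a normalized variant of one given by Laurent and von Brecht (2018, Section 3).

## 5 Conclusion and Future Work

The aligned rank-one structure of deep linear CL follows from rescaling one hidden direction, with no eigengap. When $\lambda>0$ and there is a hidden layer, every local maximum either recovers a leading principal component or represents the zero map.

**Future work.** Our proof chooses its own orthonormal basis in each hidden layer. Per-filter normalization and ReLU activations remove this freedom, and we do not treat them. We also leave aside the joint evolution of $\alpha$ and $\theta$.

## A Proofs

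### A.1 Section 4.2

**Proof of Theorem 1.** Put $c=2\mathcal E(\theta)$. The energy is a quadratic form in each layer. Normalizing the layers and applying local maximality therefore gives
$$2\mathcal E(\theta')\le c\prod_{l=1}^L\|W_l'\|_F^2\tag{2}$$
for every $\theta'$ near $\theta$, whether or not $\theta'\in\Theta$.

**Step 1: the energy is positive.** Let $y$ be a unit vector with $Xy=\lambda y$, and let $w\in\mathbb R^{n_1}$ be any unit vector. Apply (2) with $W_1$ replaced by $W_1\pm\varepsilon wy^\top$, and average over the two signs. This gives $c+\varepsilon^2\lambda\|W_{>1}w\|^2\le c(1+\varepsilon^2)$, so
$$c\ge\lambda\|W_{>1}w\|^2.\tag{3}$$
Since $W_{>1}\ne0$, we get $c>0$.

**Step 2: each hidden layer uses one direction.** Fix $1\le l<L$. Let $u_k$ be an orthonormal eigenbasis of $W_{>l}^\top W_{>l}$, with eigenvalues $a_k$, and put $B=W_l\cdots W_1$. Then
$$c=\operatorname{tr}\big(W_{>l}^\top W_{>l}\,BXB^\top\big)=\sum_k a_k\,u_k^\top BXB^\top u_k .$$
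Some summand is positive. Call it $m$, and call its eigenvector $u$.

Let $D_s$ be the symmetric matrix that multiplies $u$ by $\sqrt{1+s}$ and fixes $u^\perp$. Replace $W_l$ by $D_sW_l$, and $W_{l+1}$ by $W_{l+1}D_t$. The network becomes $W_{>l}D_tD_sB$, so the chosen summand is multiplied by $(1+s)(1+t)$ and the others are unchanged. Since $D_s^2=I+suu^\top$, the squared norms of the two layers become $1+ps$ and $1+qt$, where
$$p=\|W_l^\top u\|^2,\qquad q=\|W_{l+1}u\|^2 .$$
Thus (2) reads $c+m(s+t+st)\le c(1+ps)(1+qt)$, that is,
$$(m-cp)\,s+(m-cq)\,t+(m-cpq)\,st\le0$$
for all small $s,t$ of either sign. Setting $t=0$ gives $m=cp$, and setting $s=0$ gives $m=cq$. The remaining term then gives $m=cpq$. Hence $p=q=pq>0$, so $p=q=1$. Both layers have Frobenius norm $1$, so by Pythagoras
$$W_l=uu^\top W_l,\qquad W_{l+1}=W_{l+1}uu^\top.\tag{4}$$

**Step 3: the feature is the principal component.** By (4) with $l=1$, we can write $W_1=v_1v_0^\top$ with unit vectors $v_0,v_1$. (If $L=1$, this holds because $n_1=1$.) Whenever $W_l=v_lv_{l-1}^\top$ with $l<L$, the first identity in (4) forces $u=\pm v_l$. The second then gives $W_{l+1}=v_{l+1}v_l^\top$, where $v_{l+1}=W_{l+1}v_l$ is a unit vector. So all layers have the stated form.

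In particular, $W=v_Lv_0^\top$ and $W_{>1}v_1=v_L$. Taking $w=v_1$ in (3), we obtain
$$\lambda\le c=v_0^\top Xv_0\le\lambda .$$
Hence $c=\lambda$ and $Xv_0=\lambda v_0$. Finally, every $\theta'\in\Theta$ satisfies $2\mathcal E(\theta')\le\lambda\|W_L'\cdots W_1'\|_F^2\le\lambda$, so $\theta$ is a global maximum. ∎

### A.2 Section 4.3

**Proof of Corollary 1.** Any unit vectors $v_0,\dots,v_L$ with $Xv_0=\lambda v_0$ give a feasible point $W_l=v_lv_{l-1}^\top$ of energy $\lambda/2>0$. A point with $W_{>1}=0$ has energy $0$, so it is not a global maximum. The converse is Theorem 1.

If $L=2$, then $W_{>1}=W_2\ne0$. If $X$ is positive semidefinite, then $\mathcal E\ge0$ everywhere. At a local maximum with $W_{>1}=0$, inequality (2) would hold with $c=0$, and the polynomial $\mathcal E$ would vanish on an open set. It would then vanish identically, although it takes the value $\lambda/2$. In both cases Theorem 1 applies to every local maximum. ∎
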